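# A SHORT CONVERGENCE PROOF FOR RITTER'S VARIABLE METRIC METHOD WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritter's variable metric method minimizes a function subject to linear inequalities. Suppose that the function is uniformly convex with a bounded, Lipschitz continuous Hessian, and that the active constraints are linearly independent at every feasible point. We give a short, self-contained proof of Ritter's theorem: unless the method stops at the optimal solution, it converges to it superlinearly and eventually takes unit steps. Once the working set has become constant, the proof rests on one decreasing quantity, $\operatorname{tr}B_j-\ln\det B_j+MF(x_j)$, where $B_j$ is the normalized Hessian approximation and $M$ is a constant. This quantity yields convergence and its superlinear rate together, with no preliminary proof of linear convergence.

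AMS (MOS) Subject Classification: 90C30, 90C53

Key Words: linear constraints, BFGS update, Lyapunov function, superlinear convergence

## 1. Introduction

Variable metric methods were carried over to linear constraints by Goldfarb [6]. In 1977 Ritter [12] gave a factorized method of Broyden-Fletcher-Goldfarb-Shanno (BFGS) type for linear inequalities. He proved its superlinear convergence under Assumption 1 below, without strict complementarity. His proof shows that the active set is eventually constant and then quotes a theorem of Fischer [5] on equality constrained problems. That theorem contains the whole analysis of the BFGS update. In the unconstrained case it is Powell's theorem [11].

The shortest earlier proof of Powell's theorem known to us is that of Byrd and Nocedal [3]; see also [10, Section 6.4]. It has three stages. First, the function $\operatorname{tr}B-\ln\det B$ shows that a fixed fraction of the search directions are good, which gives R-linear convergence and hence summable errors. Second, the same function is used in other coordinates to verify the condition of Dennis and Moré [4]. Third, their theory gives unit steps and the rate. Rodomanov [13] and Jin, Jiang and Mokhtari [7] obtain explicit rates, which we do not, and Jin and Yu [8] transfer such rates to equality constraints. These analyses also begin with linear convergence.

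In this paper the first stage is removed and the third shrinks to a Taylor expansion. The reason is a dichotomy. If the search direction is nearly orthogonal to the gradient, the fall of $\operatorname{tr}B-\ln\det B$ caused by the bad angle exceeds the error due to the varying Hessian. If it is not, a fixed multiple of the decrease in the objective exceeds that error. A weighted sum of the two functions therefore decreases at every step. No counting of good iterations, summability of errors or bound on the matrices has to be established beforehand.

The trace-determinant function and its decomposition are due to Byrd and Nocedal. Two recent papers are close in technique. An [1] uses the fact that secant errors enter this function quadratically. Kumada, Marumo and Takeda [9] add a multiple of the square root of the objective gap to a measure of the Hessian error. Both treat modified algorithms, in which an auxiliary step guarantees that the gap contracts at every iteration. Inequality (4.4) below makes such a guarantee unnecessary, and we have not found it in the literature. Our Lemma 2 is a condensed form of Ritter's argument on the active set, and its ideas are his. No result of [5] or [12] is assumed.

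## 2. General description of the algorithm

The problem is to minimize $F(x)$ over the nonempty set
$$R=\{x\in E^n \mid a_i'x\le b_i,\ i=1,\dots,m\}.$$
The function $F$ is twice continuously differentiable, with Hessian $G(x)$. We write $F_j=F(x_j)$ and $g_j=\nabla F(x_j)$. The hypotheses are those of [12].

**Assumption 1.**

i) There are constants $\mu,\eta,L>0$ such that, for all $x,y\in E^n$,
$$\mu\|x\|^2\le x'G(y)x\le\eta\|x\|^2,\qquad \|G(x)-G(y)\|\le L\|x-y\|.$$

ii) At each $x\in R$ the vectors $a_i$ with $a_i'x=b_i$ are linearly independent.

By i), the level sets of $F$ are compact, and $F$ has exactly one minimizer on every nonempty closed convex set.

For a set $W$ of constraints active at some feasible point, put
$$S(W)=\{x\mid a_i'x=b_i,\ i\in W\},\qquad T(W)=\{x\mid a_i'x=0,\ i\in W\}.$$
For $k\in W$ let $c(W,k)$ be the unique vector $c\in\operatorname{span}\{a_i\mid i\in W\}$ with $a_k'c=1$ and $a_i'c=0$ for the other $i\in W$. Every vector $g$ splits as
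$$g=\hat g+\sum_{i\in W}\lambda_ia_i,\qquad \hat g\in T(W),\quad \lambda_i=c(W,i)'g. \tag{2.1}$$
Take $x\in S(W)$ and $g=\nabla F(x)$. Then $x$ minimizes $F$ on $S(W)$ if and only if $\hat g=0$. If in addition $x\in R$ and all $\lambda_i\le0$, the Kuhn-Tucker conditions hold and $x$ is the optimal solution.

The algorithm maintains a point $x_j\in R$, a working set $W_j$ of constraints active at $x_j$, and a matrix $P_j$ whose columns are a basis of $T(W_j)$. It drops a constraint when the projected gradient is small compared with the largest multiplier. Otherwise it searches within $S(W_j)$.

While the working set is unchanged, the basis is updated as follows. Given $P$, $g$, $s=PP'g\neq0$ and a vector $y$ with $s'y>0$, set
$$\rho=\sqrt{\frac{s'y}{g's}},\qquad w=\frac{\rho g-y}{s'y},\qquad P_+=(I+sw')P. \tag{2.2}$$
Here $g's=\|P'g\|^2>0$ and $\det(I+sw')=1+w's=1/\rho$. Since $s$ lies in the column space of $P$, the columns of $P_+$ are again a basis of that space. The following known identities say that (2.2) is the BFGS update in product form [2].

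**Lemma 1.** *Let $P$ be square and nonsingular, and put $B=(PP')^{-1}$ and $B_+=(P_+P_+')^{-1}$. Then*
$$B_+=B-\frac{gg'}{g's}+\frac{yy'}{s'y},\qquad \det B_+=\frac{s'y}{g's}\det B .$$

*Proof.* The second identity follows from $\det(I+sw')=1/\rho$. For the first, use $(I+sw')^{-1}=I-\rho sw'$, $Bs=g$ and $\rho^2g's=s'y$ to obtain
$$B_+=(I-\rho ws')B(I-\rho sw')=B-\rho(wg'+gw')+(s'y)ww'.$$
Expanding $yy'/s'y$ with $y=\rho g-(s'y)w$ shows that the right side equals $B-gg'/g's+yy'/s'y$. ∎

## 3. Detailed statement of the algorithm

Fix $0<\delta_1<\delta_2<1$ with $\delta_1<1/2$. The starting data $x_0,W_0,P_0$ are arbitrary, subject to the requirements of Section 2. The tolerances $\gamma_j>0$ form a convergent sequence whose limit is zero if and only if constraints are dropped infinitely often. For example, one may multiply $\gamma_j$ by a fixed number in $(0,1)$ at each drop and leave it unchanged otherwise.

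**Step 1: Search direction.** Split $g_j$ according to (2.1) with $W=W_j$. Let $\Lambda_j$ be the largest multiplier, with $\Lambda_j=-\infty$ if $W_j$ is empty. If $\hat g_j=0$ and $\Lambda_j\le0$, stop. If
$$\|\hat g_j\|\le\gamma_j\Lambda_j, \tag{3.1}$$
choose an index $k_j\in W_j$ with multiplier $\Lambda_j$, set $s_j=c(W_j,k_j)$, and call the cycle *dropping*. Otherwise set $s_j=P_jP_j'g_j$.

**Step 2: Step size.** Choose $\hat\sigma_j>0$ such that $\sigma=\hat\sigma_j$ satisfies
$$F(x_j-\sigma s_j)\le F_j-\delta_1\sigma g_j's_j, \tag{3.2}$$
$$\nabla F(x_j-\sigma s_j)'s_j\le\delta_2\,g_j's_j, \tag{3.3}$$
taking $\hat\sigma_j=1$ whenever this is admissible. With $\min\emptyset=\infty$, put
$$\sigma_j^*=\min\Big\{\frac{a_i'x_j-b_i}{a_i's_j}\ \Big|\ a_i's_j<0\Big\},\qquad \sigma_j=\min\{\hat\sigma_j,\sigma_j^*\},\qquad x_{j+1}=x_j-\sigma_js_j .$$
Call the cycle *blocked* if $\sigma_j=\sigma_j^*$.

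**Step 3: Update.**

*Case a: the cycle is neither dropping nor blocked.* Keep $W_{j+1}=W_j$. Compute $P_{j+1}$ from (2.2) with $P=P_j$, $g=g_j$ and $y=y_j=(g_j-g_{j+1})/\sigma_j$.

*Case b: any other cycle.* If the cycle is dropping, remove $k_j$ from the working set. If it is blocked, add one or more of the indices that attain the minimum $\sigma_j^*$. Let the columns of $P_{j+1}$ be any basis of $T(W_{j+1})$.

These steps are well defined. Suppose the algorithm does not stop. In a dropping cycle $g_j's_j=\Lambda_j>0$. In any other cycle $\hat g_j\ne0$, so $g_j's_j=\|P_j'g_j\|^2>0$. As $F$ is bounded below, $\hat\sigma_j$ exists [10, Lemma 3.1]. In Case a, $s_j'y_j>0$ by (3.3).

The point $x_{j+1}$ is feasible, and the constraints in $W_{j+1}$ are active there. Since $a_i's_j\ge0$ for $i\in W_j$, an index added in Case b never belongs to $W_j$. Finally, by convexity (3.2) holds on all of $[0,\hat\sigma_j]$, so in every cycle
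$$F_j-F_{j+1}\ge\delta_1\sigma_jg_j's_j\ge0. \tag{3.4}$$

**Remark.**

i) This scheme contains the method of [12]. Ritter stores the vectors $c(W_j,i)$ and the columns of $P_j$ in one square matrix. His Case 1 is our Case a: his coefficient $\omega_{ij}$ equals $w'p_i$, where $p_i$ is the corresponding column of $P_j$.

ii) His Cases 2–4 make particular choices of the basis in Case b. To drop $k$, he appends $c(W_j,k)$. To add $\ell$, he replaces the columns by $p_i-(a_\ell'p_i)v$, $i\ne\nu$, for a vector $v\in T(W_j)$ that has $a_\ell'v=1$ and a nonzero coordinate along $p_\nu$. These vectors lie in the new subspace and, together with $v$, span the old one, so they form a basis. An exchange combines the two operations. The choice of basis plays no role below.

iii) Ritter starts at a vertex and describes cycles in which one new constraint becomes active at a time. We need neither restriction, and blocked cycles with $\sigma_j=0$ are allowed.

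## 4. Superlinear convergence

If the algorithm stops, it stops at the optimal solution. In the two lemmas we suppose that Assumption 1 holds and that the sequence $\{x_j\}$ is infinite. By (3.4), $F_j$ decreases to a finite limit and $\{x_j\}$ is bounded.

**Lemma 2.** *Only finitely many cycles are dropping or blocked.*

*Proof.* A blocked cycle that is not dropping enlarges the working set. It is therefore enough to exclude infinitely many dropping cycles. Suppose there are infinitely many, so that $\gamma_j\to0$.

For a dropping cycle $j$, let $j^+$ be the next one. The size of the working set is bounded, so $|W_{j^+}|\le|W_j|$ for infinitely many such $j$. Among these, pass to a subsequence on which
$$W_j=W,\quad k_j=k,\quad W_{j+1}=V,\quad W_{j^+}=U$$
are constant and $x_j\to\bar x$, $x_{j^+}\to\tilde x$. All limits below are taken along this subsequence. Put $c=c(W,k)=s_j$ and $\bar g=\nabla F(\bar x)$.

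The multipliers are bounded, so (3.1) gives $\hat g_j\to0$ and $\hat g_{j^+}\to0$. Hence $\bar x$ minimizes $F$ on $S(W)$ and $\tilde x$ minimizes $F$ on $S(U)$. Also $F(\bar x)=F(\tilde x)$, since $\{F_j\}$ converges.

*The multiplier $c'\bar g$ is positive.* Since $x_j-\bar x\in T(W)$ and $\bar g\perp T(W)$, (3.1) gives
$$\mu\|x_j-\bar x\|^2\le(g_j-\bar g)'(x_j-\bar x)=\hat g_j'(x_j-\bar x)\le\gamma_j\,c'g_j\,\|x_j-\bar x\|.$$
Thus $|c'g_j-c'\bar g|\le(\eta\|c\|\gamma_j/\mu)\,c'g_j<c'g_j$ for large $j$, and so $c'\bar g>0$.

*The sets $V$ and $U$ coincide.* By (3.4) and $c'g_j\to c'\bar g>0$ we have $\sigma_j\to0$. Hence $x_{j+1}\to\bar x$ and $\bar x\in S(V)$. Now $c'g_{j+1}$ and $c'g_j$ have the same positive limit, so $\sigma_j$ violates (3.3) for large $j$. These cycles are therefore blocked, and $|V|\ge|W|\ge|U|$. Nothing is dropped strictly between $j$ and $j^+$, so $V\subseteq U$. It follows that $V=U$.

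Since $\bar x\in S(V)$ and $F(\bar x)=F(\tilde x)$, the point $\bar x$ also minimizes $F$ on $S(V)$. So $\bar g$ is a combination of the $a_i$ with $i\in V$, where $k\notin V$. It is also a combination of the $a_i$ with $i\in W$, in which $a_k$ has the coefficient $c'\bar g\neq0$. All constraints in $V\cup W$ are active at $\bar x\in R$, which contradicts Assumption 1 ii). ∎

The next lemma is the whole analysis of the update.

**Lemma 3.** *Suppose that there are no constraints and that $F(0)=0$, $\nabla F(0)=0$, $G(0)=I$. Then $x_j\to0$, $\sigma_j=1$ for large $j$, and $\|x_{j+1}\|/\|x_j\|\to0$.*

*Proof.* Every cycle belongs to Case a. Uniform convexity gives
$$\frac\mu2\|x\|^2\le F(x)\le\frac1{2\mu}\|\nabla F(x)\|^2. \tag{4.1}$$
We omit the index $j$ from $g,s,y$. We have $y=\bar Gs$, where $\bar G$ is the mean of $G$ over the segment from $x_j$ to $x_{j+1}$. In particular $\mu\|s\|^2\le s'y\le\eta\|s\|^2$. Put
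$$q_j=\frac{\|g\|^2}{g's},\qquad t_j=\frac{(g's)^2}{\|g\|^2\|s\|^2}\in(0,1],\qquad \psi_j=\operatorname{tr}B_j-\ln\det B_j,$$
where $B_j=(P_jP_j')^{-1}$. Each eigenvalue $\beta$ of $B_j$ contributes $\beta-\ln\beta>0$, so $\psi_j>0$.

*The decrease of $F$.* This is the usual line search estimate. Condition (3.3) gives $(1-\delta_2)g's\le\sigma_js'y\le\sigma_j\eta\|s\|^2$. With (3.4) and (4.1) we get
$$F_j-F_{j+1}\ge\frac{\delta_1(1-\delta_2)}{\eta}\,t_j\|g\|^2\ge\kappa\,t_jF_j,\qquad \kappa=\frac{2\mu\delta_1(1-\delta_2)}{\eta}. \tag{4.2}$$

*The change of $\psi$.* Use Lemma 1, the identity $g's=q_jt_j\|s\|^2$, and $\ln u\le u-1$:
$$\begin{aligned}
\psi_j-\psi_{j+1}&=q_j-\frac{\|y\|^2}{s'y}-\ln(q_jt_j)-\ln\frac{\|s\|^2}{s'y}\\
&\ge(q_j-1-\ln q_j)-\ln t_j-\frac{\|y-s\|^2}{s'y}.
\end{aligned}$$
On the segment from $x_j$ to $x_{j+1}$ we have $F\le F_j$, hence $\|x\|^2\le2F_j/\mu$. Therefore $\|\bar G-I\|^2\le2L^2F_j/\mu$, and with $K=2L^2/\mu^2$,
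$$\psi_j-\psi_{j+1}\ge(q_j-1-\ln q_j)-\ln t_j-KF_j. \tag{4.3}$$

*The dichotomy.* Let $M=Ke^{2KF_0}/\kappa$. Then
$$KF_j\le-\tfrac12\ln t_j+M(F_j-F_{j+1}). \tag{4.4}$$
Indeed, both terms on the right are nonnegative. If $t_j\le e^{-2KF_0}$, the first is at least $KF_0\ge KF_j$. Otherwise the second is at least $KF_j$, by (4.2).

By (4.3) and (4.4), the positive numbers $\Phi_j=\psi_j+MF_j$ satisfy
$$\Phi_j-\Phi_{j+1}\ge(q_j-1-\ln q_j)-\tfrac12\ln t_j .$$
Both terms on the right are nonnegative. Thus $\Phi_j$ converges and both terms tend to zero, that is, $q_j\to1$ and $t_j\to1$.

*Conclusion.* The left side of (4.2) tends to zero, so $F_j\to0$ and $x_j\to0$. Moreover
$$\frac{\|s_j-g_j\|^2}{\|g_j\|^2}=\frac1{q_j^2t_j}-\frac2{q_j}+1\to0 .$$
Near the origin, $\nabla F(x)=x+o(\|x\|)$ and $F(x)=\frac12\|x\|^2+o(\|x\|^2)$. Hence $x_j-s_j=o(\|x_j\|)$, and
$$\frac{F_j-F(x_j-s_j)}{\|x_j\|^2}\to\frac12,\qquad \frac{g_j's_j}{\|x_j\|^2}\to1,\qquad \frac{\nabla F(x_j-s_j)'s_j}{\|x_j\|^2}\to0 .$$
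Since $\delta_1<1/2$ and $\delta_2>0$, the value $\sigma=1$ satisfies (3.2) and (3.3) for large $j$. For these $j$ we have $\sigma_j=1$ and $x_{j+1}=x_j-s_j=o(\|x_j\|)$. ∎

**Theorem** (Ritter). *Under Assumption 1, the algorithm either stops at the optimal solution $z$ of $\min\{F(x)\mid x\in R\}$, or it generates an infinite sequence with*
$$x_j\to z,\qquad \frac{\|x_{j+1}-z\|}{\|x_j-z\|}\to0,\qquad \sigma_j=1\ \text{ for all large } j .$$

*Proof.* Let the sequence be infinite. By Lemma 2, all cycles from some $j_0$ on belong to Case a, with one working set $W$ and with $\hat g_j\neq0$. Let $z$ denote, for the moment, the minimizer of $F$ on $S(W)$. Choose a matrix $Z$ whose columns are a basis of $T(W)$ and satisfy $Z'G(z)Z=I$. The function
$$f(u)=F(z+Zu)-F(z)$$
satisfies Assumption 1 i) with other constants, and it is normalized as in Lemma 3.

For $j\ge j_0$ write $x_j=z+Zu_j$ and $P_j=ZQ_j$, with $Q_j$ square and nonsingular. Then $\nabla f(u_j)=Z'g_j\ne0$ and $s_j=ZQ_jQ_j'\nabla f(u_j)$. The substitution preserves $g_j's_j$, $s_j'y_j$ and the tests (3.2), (3.3). It turns (2.2) into the same formula for $Q_j$, with $Z'g_j$ and $Z'y_j$ in place of $g_j$ and $y_j$. Thus $(u_j,Q_j)$ is a run of the algorithm for $f$ without constraints. Since $\|u\|$ and $\|Zu\|$ are equivalent norms, Lemma 3 gives the three assertions for this $z$.

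It remains to show that $z$ is optimal. It is feasible, being a limit of feasible points. Only finitely many cycles are dropping, so $\gamma_j\to\gamma^*>0$. For $j\ge j_0$ the test (3.1) fails, so that
$$\gamma_j\,c(W,i)'g_j<\|\hat g_j\|\qquad\text{for all } i\in W .$$
The right side tends to zero, whence $c(W,i)'\nabla F(z)\le0$ for all $i\in W$. The Kuhn-Tucker conditions therefore hold at $z$. ∎

## REFERENCES

[1] N. T. An, "Secant acceleration of DC iterations", arXiv:2612.00895, 2026.

[2] K. W. Brodlie, A. R. Gourlay and J. Greenstadt, "Rank-one and rank-two corrections to positive definite matrices expressed in product form", J. Inst. Math. Appl. 11 (1973), 73–82.

[3] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM J. Numer. Anal. 26 (1989), 727–739.

[4] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", Math. Comp. 28 (1974), 549–560.

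[5] J. Fischer, "Methoden mit variabler Metrik für Minimierungsprobleme mit linearen Nebenbedingungen", Dissertation, Universität Stuttgart, 1977 (cited as described in [12]).

[6] D. Goldfarb, "Extension of Davidon's variable metric method to maximization under linear inequality and equality constraints", SIAM J. Appl. Math. 17 (1969), 739–764.

[7] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", arXiv:2404.16731, 2024.

[8] Q. Jin and H. Yu, "Global complexity of quasi-Newton method for linear equality constrained problem", arXiv:2612.40203.

[9] J. Kumada, N. Marumo and A. Takeda, "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence", arXiv:2612.45875.

[10] J. Nocedal and S. J. Wright, "Numerical Optimization", 2nd ed., Springer, 2006.

[11] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in Nonlinear Programming, SIAM-AMS Proceedings 9 (1976), 53–72.

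[12] K. Ritter, "A variable metric method for linearly constrained minimization problems", TSR #1798, Mathematics Research Center, University of Wisconsin, 1977.

[13] A. Rodomanov, "Global complexity analysis of BFGS", arXiv:2404.15051, 2024.
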